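# The smoothed number of iterations of the DBA algorithm is exponential in √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** DTW Barycenter Averaging (DBA) computes an average sequence of length $k$ for $n$ sequences of $m$ points in $\mathbb R^d$. Brüning, Driemel, Ergür and Röglin bounded its expected number of iterations under Gaussian perturbations of standard deviation $\sigma$ by $m^{8n/d}$ times a polynomial. We reduce the exponent to roughly its square root. For $d\ge2$ and $\lambda=2+n/d$, we prove the bound $(nmk)^{O(\sqrt{\lambda\log\lambda})}d^{O(1)}\sigma^{-6}$. For $d=1$ we prove a corresponding tail bound. We also show that the square root is necessary. In every fixed dimension $d\ge2$ there are instances, with $m$, $k$ and $1/\sigma$ polynomial in $n$, whose perturbations admit a run of $2^{\Omega(\sqrt n)}$ iterations with high probability. In this regime the smoothed complexity of DBA is therefore $2^{\widetilde\Theta(\sqrt n)}$.

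## 1 Introduction

DBA, due to Petitjean, Ketterlin and Gançarski [11], is a standard heuristic for averaging time series under dynamic time warping (DTW). It aligns every input sequence optimally with the current average, moves each point of the average to the mean of the points aligned with it, and repeats. It is modelled on the $k$-means method, which needs exponentially many iterations in the worst case [13] but only polynomially many in the smoothed model [1].

Brüning, Driemel, Ergür and Röglin [4] began the corresponding study of DBA. They proved a worst-case lower bound of $2^{\Omega(k)}$ and, for $d\ge2$, the smoothed upper bound
$$\widetilde O\big(n^2m^{8n/d+6}d^4k^6\sigma^{-2}\big).$$
The factor $m^{8n/d}$ comes from a union bound over the sets of points that can be assigned to one point of the average. They ask for sharper smoothed estimates. We know of no published improvement.

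**Objective.** We determine the dependence on $n$ up to logarithmic factors in the exponent. As in [1, 4], the quantity we bound is the length of the longest run over all initializations.

**Overview.** Section 2 contains two deterministic bounds. The first counts optimal subpaths. The second shows that a run is short if its changes have locally small rank.

In Section 3 we show that large rank is unlikely while the average barely moves. This gives the upper bound (Theorem 4), which is $2^{O(\sqrt n\log^{3/2}n)}$ when the other parameters are polynomial in $n$. Unlike [4], we use that ties between warping paths are broken by the usual fixed rule, and our power of $1/\sigma$ is larger.

In Section 4 we prove the lower bound $2^{\Omega(\sqrt n)}$ (Theorem 15). It holds for every tie-breaking rule.

### 1.1 Preliminaries

We assume $m,k\ge2$ and write $N=nmk$. The input points $x_p$ are indexed by *rows* $p\in[n]\times[m]$. The positions $j\in[k]$ of the average are *columns*.

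A *warping path* for an input sequence leads from the cell in its first row and column $1$ to the cell in its last row and column $k$. Its steps are *horizontal* (next column), *vertical* (next row) or *diagonal* (both). Its cost at $c\in(\mathbb R^d)^k$ is the sum of $\|x_p-c_j\|^2$ over its cells $(p,j)$.

An *assignment map* $\pi$ consists of one warping path per sequence. Let $S_j(\pi)$ be the set of rows it matches to column $j$, and let $c_j(\pi)$ be the mean of their points. Put
$$C_\pi=(c_1(\pi),\dots,c_k(\pi)),\qquad I_\pi=\sum_j\sum_{p\in S_j(\pi)}\|x_p-c_j(\pi)\|^2 .$$
Suppose two maps agree on the columns adjacent to an interval $J$. Replacing one by the other on $J$ then gives an assignment map. We call this *splicing*.

### 1.2 The DBA algorithm

Starting from any $\pi_0$, DBA lets $\pi_{t+1}$ consist of optimal warping paths at $C_{\pi_t}$. It stops when $I_{\pi_{t+1}}=I_{\pi_t}$.

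Paths are found by dynamic programming, and backtracking uses a fixed priority among the three steps. Thus the *selected* path is the optimal path that is lexicographically first when read backwards. By an exchange argument, each of its subpaths is the selected one among all paths with the same ends.

Let $T$ be the maximum number of iterations over all $\pi_0$. Counting maps gives $T\le3^{n(m+k)}$. Since means minimize sums of squared distances,
$$I_{\pi_t}-I_{\pi_{t+1}}\ge\sum_j\|c_j(\pi_t)-c_j(\pi_{t+1})\|^2. \tag{1}$$

## 2 Upper bounds

### 2.1 An unconditional bound on optimal subpaths

We use the following classical fact [12, 14]: $M$ real polynomials of degree at most two in $D$ variables realize at most $O(M)^D$ sign vectors in $\{-,0,+\}^M$. In [4] such a bound is applied to whole paths. We combine it with Gusfield's halving argument for parametric shortest paths [7]; see [2, 5] for other extensions of that argument.

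Let $K$ be a set of $\ell$ *marked* columns. A *gap* is a pair of consecutive marked columns that are not adjacent. A subpath is *compatible* with $K$ if its ends lie in marked columns and it crosses every gap between them by horizontal steps only. The *table* of $K$ at $c$ lists the best compatible subpath for every sequence and every feasible pair of ends, with ties broken as above. Every compatible subpath of a selected path is a table entry.

Consider two compatible subpaths with the same ends. The terms $\|c_j\|^2$ for columns inside gaps cancel in their cost difference. This difference is therefore a quadratic polynomial in the input and in at most $2\ell d$ *reduced coordinates* of $c$: the points $c_j$ for $j\in K$, and the mean of the $c_j$ inside each gap.

**Lemma 1.** *Fix $K$ and all but $D$ real coordinates of the input. As $c$ and these $D$ coordinates vary, at most $N^{O((\ell d+D)\log 2\ell)}$ tables occur.*

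*Proof.* Stage $i$ determines the entries whose end columns are at most $2^i$ apart in the order of $K$. In stage $0$ each entry has at most $2m$ candidates. In a later stage, a new entry is the concatenation of two known entries at one of the $m$ cells of a middle marked column.

Given the earlier stages, each stage is thus determined by the signs of $N^{O(1)}$ quadratic polynomials in $2\ell d+D$ variables. There are $O(\log2\ell)$ stages. ∎

### 2.2 Upper bound based on the rank of the changes

For a pair of maps $\pi,\pi'$, write $S_j=S_j(\pi)$ and $S'_j=S_j(\pi')$. Define integer vectors, indexed by rows, by
$$s_j=\mathbf 1_{S'_j}-\mathbf 1_{S_j},\qquad v_j=|S_j|\,\mathbf 1_{S'_j}-|S'_j|\,\mathbf 1_{S_j}.$$
Then
$$\sum_pv_j(p)x_p=|S_j||S'_j|\,\big(c_j(\pi')-c_j(\pi)\big). \tag{2}$$
We use the following terms.

- Column $j$ is *changed* if $s_j\ne0$, *unbalanced* if $|S_j|\ne|S'_j|$, and a *breakpoint* if $s_j\ne s_{j+1}$.
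- A *component* is a maximal interval of changed columns.
- A *segment* is a maximal interval on which $s_j$ is constant and nonzero.
- The *rank* of the pair on an interval $J$ is the rank of $\{v_j:j\in J\}$.

Each map matches a row to an interval of columns. Hence each coordinate of $s_j$ changes at most four times as $j$ increases.

**Lemma 2.**

*(a) Suppose $s_j=s_{j+1}$. For every sequence, either its two paths agree on both columns, or each path occupies a single row on these columns and the two rows differ.*

*(b) If the pair has rank $\rho$ on $J$, then $J$ contains at most $2\rho$ unbalanced columns, and at most $8\rho$ breakpoints other than its last column.*

*Proof.* (a) Restrict all sets to one sequence on which $s_j\neq0$. By symmetry, some row $p$ lies in $S'_j\cap S'_{j+1}$ and exceeds every row of the interval $S_j\cup S_{j+1}$. Then $S_{j+1}$ and $S'_{j+1}$ are disjoint, so $S_{j+1}\subseteq S_j\setminus S'_j$. In particular $\max S_j\notin S'_j$, so $S_j$ and $S'_j$ are disjoint too. Hence $S_j=S_{j+1}$ and $S'_j=S'_{j+1}$. The claim follows because adjacent columns of a path share at most one row.

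(b) Let $j$ be unbalanced. Then $v_j$ has support $S_j\cup S'_j$. Some sequence occupies intervals $[a,b]$ and $[a',b']$ in column $j$ that are not both singletons. So $\max(b,b')>\max(a,a')$ or $\min(a,a')<\min(b,b')$. In the first case the support of $v_j$ contains a row that occurs in no earlier column. In the second it contains a row that occurs in no later column. The vectors of each kind form a triangular system, which proves the first claim.

At most $4\rho$ breakpoints $j$ have $j$ or $j+1$ unbalanced. For any other breakpoint, $s_j-s_{j+1}$ is a nonzero vector in the span of the $v_i$. Choose $\rho$ coordinates on which this span projects injectively. One of them changes at each such breakpoint, so there are at most $4\rho$ more. ∎

Now let $\Pi$ be a set of maps with a base element $\pi^\circ$. Its *rank* on $J$ is the rank of the vectors $v_j$, $j\in J$, of all pairs $(\pi^\circ,\pi)$ with $\pi\in\Pi$. A column *varies* if $S_j$ is not constant on $\Pi$.

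**Lemma 3.** *Let $\Pi$ consist of consecutive maps of a run, with strictly decreasing values $I_\pi$. If $\Pi$ has rank less than $L$ on every maximal interval of varying columns, then $|\Pi|\le N^{O(L)}$.*

*Proof.* Let $J$ be such an interval. Choose a set $P$ of fewer than $L$ rows on which the span of the vectors $v_j$, $j\in J$, projects injectively. For $\pi\in\Pi$, record the interval of columns matched to each row of $P$. Also record the columns of $J$ that are unbalanced in $(\pi^\circ,\pi)$, together with their sizes. There are at most $2L$ of these.

The record determines every $v_j$ on $P$, hence all of $v_j$, and hence $S_j(\pi)$. So $\Pi$ has only $N^{O(L)}$ restrictions to $J$.

Consider a step from $\pi$ to $\pi'$. Splicing $\pi$ into $\pi'$ on $J$ cannot lower the cost at $C_\pi$. The contribution of $J$ to $I_\pi$ therefore never increases. In every step it decreases for one of the at most $k$ intervals $J$. ∎

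## 3 Smoothed analysis

An adversary chooses points in $[0,1]^d$. Each coordinate is then perturbed by an independent Gaussian of standard deviation $\sigma\le1$.

**Theorem 4.** *Let $\lambda=2+n/d$. There is a number*
$$T_0=(nmk)^{O(\sqrt{\lambda\log\lambda})}\,d^{O(1)}\,\sigma^{-6}$$
*such that $\mathbb P\{T>sT_0\}\le2s^{-\min(d,2)/2}$ for all $d\ge1$ and $s\ge1$. If $d\ge2$, then $\mathbb E[T]$ satisfies a bound of the same form as $T_0$.*

Put $L=1+\lceil\sqrt{\lambda/\log\lambda}\,\rceil$ and $\Lambda=10L$. Then
$$L\log L=O(\sqrt{\lambda\log\lambda}),\qquad n=O(dL^2\log L). \tag{3}$$
A segment is *short* if it has at most $\Lambda$ columns, and *long* otherwise.

By the Gaussian tail bound, there is $B=(Nd)^{O(1)}$ such that all points have norm at most $B$, except with probability $3^{-n(m+k)}$. Fix
$$0<\varepsilon\le\varepsilon_0:=\sigma^3d^{-C}N^{-CL\log L},$$
where $C$ is a large absolute constant. An event is *unlikely* if it occurs together with this norm bound with probability at most $\frac14(\varepsilon/\varepsilon_0)^d$.

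A set $\Pi$ of maps is *slow* if there is a sequence $c^\circ$ with the following two properties for every $\pi\in\Pi$:

- $\pi$ consists of the selected paths at some sequence that is within $\varepsilon$ of $c^\circ$ in every column;
- $C_\pi$ is within $\varepsilon$ of $c^\circ$ in every column.

Call an integer vector $v$ *small* if $\|\sum_pv(p)x_p\|\le2N^2\varepsilon$. By (2), the vectors $v_j$ of a slow pair are small. So is $s_j$ whenever $|S_j|=|S'_j|$.

**Lemma 5.** *For every set $P$ of $\rho\ge1$ rows, let $\mathcal L_P$ be a list of at most $N^{O(\rho dL\log L)}$ tuples of $\rho$ integer vectors. Suppose that $\mathcal L_P$ depends only on the points outside $P$. Then it is unlikely that some $\mathcal L_P$ contains a tuple of small vectors whose restrictions to $P$ are linearly independent.*

*Proof.* Condition on the points outside $P$ and fix a tuple that is independent on $P$. Its determinant on $P$ is a nonzero integer. The $\rho$ sums therefore have joint density at most $\sigma^{-\rho d}$, and all vectors are small with probability at most $(4N^2\varepsilon/\sigma)^{\rho d}$. Sum over the list, the at most $N^\rho$ sets $P$, and $\rho$. ∎

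We obtain the lists from Lemma 1 by letting the $\rho d$ coordinates of the points in $P$ vary.

**Lemma 6.** *It is unlikely that a component of a slow pair contains $\Lambda$ consecutive short segments.*

*Proof.* Such segments cover an interval $J$ with at most $\Lambda^2$ columns and at least $\Lambda-1\ge8L$ internal breakpoints. By Lemma 2, some $L$ vectors $v_j$ with $j\in J$ are independent on a set $P$ of $L$ rows.

Mark all of $J$. On $J$, each of the two maps is determined by a table and by the first and last cells of its paths in $J$. Including the choices of $J$ and of the $L$ columns, there are at most $k^{L+2}m^{4n}N^{O(dL^2\log L)}$ tuples. Apply (3) and Lemma 5. ∎

To exclude long segments, we first limit how many sequences can change at once. Cut the two paths of a sequence at their common cells. A *bubble* is a resulting pair of distinct subpaths with the same ends. It is *uneven* if its two subpaths have different numbers of cells in some row.

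**Lemma 7.** *It is unlikely that, for some set $K$ of $\ell\le\Lambda^2$ marked columns, a slow pair has more than $32\ell d$ uneven bubbles compatible with $K$.*

*Proof.* A bubble spans at least two rows. Keeping every second bubble in each sequence, we obtain $b=16\ell d$ uneven bubbles on disjoint sets of rows. From each choose a row that witnesses unevenness. Condition on everything except the first coordinates of these $b$ points.

By Lemma 1, there are $N^{O(b\log L)}$ possibilities for the two tables and the ends of the bubbles. The choices of $K$ and of the $b$ rows obey the same bound.

Let $f$ be the cost difference of a bubble. Since $f$ is nonnegative at one sequence near $c^\circ$ and nonpositive at another, $|f(c^\circ)|\le(NB)^{O(1)}\varepsilon$. This remains true after rounding the reduced coordinates of $c^\circ$ to a fixed $\varepsilon$-net with $O(B/\varepsilon)^{2\ell d}$ elements.

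Fix the bubbles and a net point. Each $f$ is a quadratic in its own free coordinate, and its leading coefficient is a nonzero integer. So the $b$ inequalities are independent, and each has probability at most $(NB)^{O(1)}\sqrt\varepsilon/\sigma$. The union bound gives
$$\big(N^{O(\log L)}d^{O(1)}\varepsilon^{3/8}/\sigma\big)^b\le\big(\varepsilon/(2\varepsilon_0)\big)^{6\ell d}.$$
Sum over $\ell$. ∎

**Lemma 8.** *Outside the events of Lemmas 6 and 7, it is unlikely that a slow pair has a long segment.*

*Proof.* We proceed in three steps.

*A bubble that crosses a long segment is uneven.* Let $Q$ be the first long segment it crosses. By Lemma 2(a), its subpaths occupy rows $p<p'$ on $Q$. One of them therefore leaves row $p$ more than $\Lambda$ columns later than the other.

Suppose the bubble is not uneven. Then both subpaths make equally many horizontal steps in each row. So the later one makes more than $\Lambda$ diagonal steps before it reaches $Q$. By Lemma 2(a), each of these steps starts at a breakpoint. The columns between these breakpoints are changed and form at least $\Lambda$ segments. All of them are short by the choice of $Q$, which contradicts Lemma 6.

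*Choosing the marked columns.* Take a component with a long segment, and let $a_1$ be the first column of its first long segment. Given $a_i$, let $b_i$ be the last column with $s_{b_i}=s_{a_i}$. Every sequence changed at $a_i$ runs horizontally, in two different rows, from $a_i$ to $b_i$. In particular $b_i$ lies in the component. Let $a_{i+1}$ be the first column of the next long segment of the component after $b_i$. Stop at the first index $g$ for which there is no such segment or $g=L$.

Mark the following columns, where they exist:

- all $a_i$ and $b_i$;
- the column preceding the component;
- the ends of the component's segments before $a_1$ and between each $b_i$ and $a_{i+1}$;
- if $g<L$, the ends of its segments after $b_g$, and the column following the component.

By Lemma 6, the number $\ell$ of marked columns is $O(gL)$ and at most $\Lambda^2$. Across a gap, each sequence either is unchanged at both ends or runs horizontally in two different rows.

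Call a bubble *relevant* if it contributes to some $s_{a_i}$. If $g=L$, truncate at column $b_g$ the relevant bubbles that extend beyond it. There are at most $n$ of these. All relevant bubbles are now compatible. Indeed, a bubble that enters a gap at whose ends its sequence is unchanged has all its non-common cells inside that gap, so it is not relevant. The untruncated relevant bubbles are uneven by the first step. By Lemma 7 there are at most $32\ell d$ of them.

*Counting.* Let $\rho\geq1$ be the rank of the small vectors $s_{a_1},\dots,s_{a_g}$. Choose a set $P$ of $\rho$ rows on which their span projects injectively. Consecutive vectors differ on $P$, so $g-1\le4\rho$. Hence $\ell=O(\rho L)$.

The vectors are determined by the marked columns, two tables, and the ends of the relevant bubbles. By Lemma 1, all of this except the ends of the truncated bubbles has $N^{O(\rho dL\log L)}$ possibilities. Truncated bubbles add a factor $N^{O(n)}$, but they occur only if $g=L$. In that case $\rho\ge L/5$, and (3) absorbs the factor. Apply Lemma 5. ∎

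**Lemma 9.** *Outside the events of Lemmas 6–8, it is unlikely that a slow set has rank at least $L$ on a maximal interval of varying columns.*

*Proof.* Every component of a slow pair now has fewer than $\Lambda$ segments and fewer than $\Lambda^2$ columns.

First we show that rank at least $L$ on any interval $J$ with $|J|\le5\Lambda^2$ is unlikely. Choose $L$ vectors that are independent on a set $P$ of $L$ rows. Describe $\pi^\circ$ on $J$, enlarged by $\Lambda^2$ columns on each side, as in Lemma 6. This has $N^{O(dL^2\log L)}$ possibilities.

Each chosen vector belongs to a component of a pair $(\pi^\circ,\pi)$. Mark the ends of its segments and the columns adjacent to it. These are $O(L)$ columns. Restrict a path of $\pi^\circ$ to the range of marked columns, and cut it at each gap that it does not cross horizontally. By Lemma 2(a), the path of $\pi$ agrees with it across those gaps, including their end columns. The remaining pieces of the path of $\pi$ are compatible, and their ends can be read from $\pi^\circ$.

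So $\pi^\circ$, the marked columns and one table determine $\pi$ on the component. This gives $N^{O(dL\log L)}$ possibilities per vector and $N^{O(dL^2\log L)}$ in total. Lemma 5 applies.

Exclude this event. It remains to show that no $3\Lambda^2$ consecutive columns all vary. Suppose they do, and cover them by components of pairs $(\pi^\circ,\pi)$. Going from longest to shortest, keep each component that neither meets nor is adjacent to one already kept. Tripling the kept components covers the interval, so their total length is at least $\Lambda^2$.

Splice all kept components into $\pi^\circ$. Together with $\pi^\circ$, the resulting map forms a pair with at least $\Lambda$ segments in an interval of at most $5\Lambda^2$ columns. Its rank there is at least $L$ by Lemma 2(b). Its nonzero vectors are vectors of the slow set, a contradiction. ∎

*Proof of Theorem 4.* Assume the norm bound and exclude the four unlikely events. Let $T_1=N^{O(L)}$ exceed the bound of Lemma 3.

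Suppose $T_1$ consecutive improving iterations decrease $I_\pi$ by at most $\varepsilon^2/T_1$ in total. By (1) and the Cauchy–Schwarz inequality, the maps they produce form a slow set. This contradicts Lemmas 3 and 9.

Since $I_{\pi_0}\le n(m+k)B^2$, we obtain $T\le N^{O(L)}B^2/\varepsilon^2$. Taking $\varepsilon=\varepsilon_0/\sqrt s$ gives
$$\mathbb P\{T>sT_0\}\le s^{-d/2}+3^{-n(m+k)}.$$
Only $s\le3^{n(m+k)}$ matters, so the tail bound follows. For $d\ge2$, integrating over this range gives $\mathbb E[T]=O(n(m+k)T_0)$. ∎

## 4 Lower bound

We make DBA simulate a threshold network with $q=\Theta(\sqrt n)$ units. Each unit is represented by a group of $O(q)$ sequences, which switch together between two warping paths. The average must move by only an exponentially small amount when a group switches, although the noise is inverse polynomial.

To achieve this, we build many stable binary choices into the instance and let the initial map set them so as to cancel the noise. Horizontal steps keep the number of sequences small, because a group can pass many columns at the price of a single cancellation.

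### 4.1 Construction

We need two ingredients. The first is a slow network with a dominant diagonal. Exponential transients in symmetric networks are classical [6]. The way each level restarts the next follows the pattern of [10, 13].

**Lemma 10.** *Let $7\mid q$ and $\alpha_a=1000^{-a}$. There is a symmetric $q\times q$ matrix $A$ with the following properties.*

1. *$\alpha_a/2\le A_{aa}\le\alpha_a$ and $|A_{ab}|\le\min(\alpha_a,\alpha_b)$.*
2. *Each $a$ has at most five neighbours, that is, indices $b\neq a$ with $A_{ab}\ne0$. All of them satisfy $|a-b|\le11$.*
3. *Started at $(1,-1,\dots,-1)$, the iteration $\chi\mapsto\operatorname{sign}(A\chi)$ changes $\chi$ in each of its first $3^{q/7-1}$ steps. Throughout, $|(A\chi)_a|\ge1000^{-12}\alpha_a$.*

*Proof.* Divide the units into levels of seven. Write $1,\dots,7$ for the units of a level and $1',\dots,7'$ for those of the next. Up to symmetry, the nonzero off-diagonal entries are $A_{i,i+1}=\alpha_{i+1}$ for $i\le6$, and
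$$A_{11'}=-A_{31'}=A_{51'}=\alpha_{1'},\qquad A_{37'}=-A_{57'}=A_{67'}=\alpha_{7'}/10 .$$
The diagonal entries are $\alpha_a/2$, except that in every level but the last
$$A_{33}=\alpha_3-\alpha_4-\alpha_{1'},\qquad A_{55}=\alpha_5-\alpha_6-\alpha_{1'},\qquad A_{66}=\alpha_6-\alpha_7 .$$

The very first unit never changes. Unit $1'$ takes the sign of $\chi_1-\chi_3+\chi_5$. Every other unit with diagonal $\alpha_a/2$ copies its predecessor. A unit with an exceptional diagonal entry keeps its value if it agrees with its predecessor. In all these cases $|(A\chi)_a|\ge\alpha_a/5$.

Suppose unit $1$ of a level has just become $\eta\in\{\pm1\}$ and is held there, while all later units equal $-\eta$. We show by induction that units $2,\dots,7$ become $\eta$ in order, and that all later levels equal $\eta$ when unit $7$ does. Call this a *wave*. The claim is clear for the last level. In any other level the following happens.

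- Units $2$ and $1'$ switch. Now $(A\chi)_3=\alpha_{7'}\chi_{7'}/10$, so unit $3$ switches only after a wave of the next level.
- Units $4$ and $1'$ switch. Now $(A\chi)_5=-\alpha_{7'}\chi_{7'}/10$, so unit $5$ switches only after a second wave, of sign $-\eta$.
- Now $(A\chi)_6=\alpha_{7'}\chi_{7'}/10$, and unit $1'$ switches again. Unit $6$ switches after this third wave, and unit $7$ follows.

Each wave thus contains three waves of the next level. ∎

The second ingredient is a random subset-sum lemma in the spirit of [3, 9]. Its proof uses pairwise independence of subset sums modulo a lattice, an idea familiar from [8].

**Lemma 11.** *Let $0<\varepsilon,\delta<1/2$ and $R\ge CD\log(D/(\varepsilon\delta))$, for a large constant $C$. There are independent random vectors $\xi_1,\dots,\xi_R\in[-1,1]^D$ and a number $\zeta=(\delta/R)^{O(1)}$ with the following property. Fix $\tau$ with $\|\tau\|_\infty\le\zeta$, and smooth maps $\eta_i:[-1,1]^D\to\mathbb R^D$ whose values and first derivatives are bounded by $\zeta$. With probability at least $1-\delta$, some subset sum of the vectors $\xi_i+\eta_i(\xi_i)$ is within $\varepsilon$ of $\tau$ in every coordinate.*

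*Proof.* We describe the vectors before scaling them into $[-1,1]^D$. Take large enough integers $M=O(D/\delta)$ and $R_1=O(D\log(1/\varepsilon)+\log(1/\delta))$. The first $R_1$ vectors are uniform in $[0,M]^D$. The others are zero or signed powers of two times unit vectors, chosen so that each integer point of maximum norm at most $R_1M+1$ is one of their subset sums.

For small $\zeta$, each map $\xi\mapsto\xi+\eta_i(\xi)$ is injective, moves points very little, and has Jacobian close to $1$. At a cost of $\delta/2$ in total variation, we may therefore treat the first $R_1$ perturbed vectors as uniform.

Subtract from $\tau$ the perturbed version of each of the integer points above. Let $U$ be the union of the cubes of side $\varepsilon$ around the results. Each cube lies within distance less than $1/2$ of its own integer point. So $U$ covers a fraction between $p_-$ and $p_+$ of every translate of $[0,M]^D$ in $[0,R_1M]^D$, where $p_\pm=\varepsilon^D(1\pm2/M)^D$.

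Each of the $Q=2^{R_1}-1$ nonempty sums of uniform vectors lies in $U$ with probability between $p_-$ and $p_+$. Two different sums both do with probability at most $p_+^2$, as one sees by revealing last a vector that occurs in only one of them. By the second moment inequality, some sum lies in $U$ with probability at least $(Qp_-)^2/(Qp_++Q^2p_+^2)\ge1-\delta/2$. ∎

**Parameters.** Fix $d\ge2$. From now on $\varepsilon=2^{-13q}$ and $\delta=q^{-10}$. The instance has:

- $q$ *groups* of $r=\Theta(q)$ sequences, called the *members* $(a,1),\dots,(a,r)$ of group $a$;
- $R=\Theta(q^2)$ pairs of *background* sequences;
- one *master* sequence;
- *idle* sequences that bring the total to $n=\Theta(q^2)$.

We choose $r$ so that Lemma 11 applies with $r$ vectors in dimension at most $d$. We choose $R$ so that it applies with $R$ vectors in dimension at most $30rd$. Choose
$$q\ll h\ll H\ll\kappa_1^{-1}\ll\rho_1^{-1}\ll\theta^{-1}\ll\kappa_2^{-1}\ll\rho_2^{-1}\ll\rho_3^{-1}\ll\nu^{-1},$$
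each a sufficiently large fixed integer power of the preceding one. The noise at each point will have norm at most $\nu$. We write $O_h(x)$ for $h^{O(1)}x$ and $O_H(x)$ for $H^{O(1)}x$. These exponents do not depend on the choice of the later parameters.

**Columns.** Column $1$ is followed by *blocks*. A block consists of three parts:

- a *left frame*, made of a dump column, $R$ pairs of control columns and a trim column;
- a *core*;
- a *right frame*, made of a trim column and a dump column.

Cores are built from *zones*, each belonging to a group. The first zone of a group, its ordinary zones and its last zone have the forms
$$\text{dump}\ \ \text{ballast}\ \ \underbrace{[_1*]_1\cdots[_1*]_1}_{r\text{ small brackets}}\ \ [_1\cdots[_r\,,\qquad\ ]_r\cdots]_1*[_1\cdots[_r\,,\qquad\ ]_r\cdots]_1\ \ \text{dump}.$$
Here $*$ is one column and each bracket symbol is two columns. A symbol $[_i$ and the next $]_i$ of the same group form a *bracket*, owned by member $i$. Its *interior* consists of all columns between the two symbols. The columns between consecutive zones of a group form a *stretch* of that group. Each stretch thus lies inside $r$ nested brackets.

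The first $q$ cores are the first zones, and the last $q$ cores are the last zones. Between them are the following cores, whose zones are ordinary. Let $\mathcal N(b)$ consist of $b$ and its neighbours in $A$.

- *Coupling cores.* For each $a$, take a single zone of $a$. For each pair of neighbours $a<b$, take a zone of $a$ between two zones of $b$.
- *Correction cores.* There are $13q$ rounds of these. A round has one core for each member $(t,i)$ with $i<r$, each $b$, and each $a\in\mathcal N(b)$. Start with a zone of $a$. If $b\ne a$, enclose it in two zones of $b$. If $t\notin\{a,b\}$, enclose the result in two zones of $t$.
- *Bias cores.* For each member $(t,i)$ with $i<r$, take one *free* column between two zones of $t$.

In coupling and correction cores, we call the zone of $a$ *central*. There are $O(q^4)$ blocks, so $k=O(q^6)$.

**Letters.** Each column $j$ gets an integer point $z_j$, its *letter*, in the plane of the unit vectors $e_1,e_2$. Give a different number $t\le k$ to each bracket, to the pair of dumps of each block or group, and to each remaining non-ballast column. Put $z=30k^2(t,t^2)$ and $\mathbf n=(-2t,1)$.

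The four columns of a bracket get the letters $z-2\mathbf n,\ z,\ z,\ z-3\mathbf n$. We call the outer two its *guards*. All other non-ballast columns get their point $z$. A ballast column gets the letter of the preceding dump plus $e_1$.

For a bracket put $o=z+\mathbf n$ and $\bar o=z-\mathbf n$. Every letter $z'$ in its interior satisfies $\langle z'-z,\mathbf n\rangle\ge15k^2$, and $\|\mathbf n\|^2\le5k^2$. Hence
$$\|z'-(z-i\mathbf n)\|^2>\|z'-o\|^2+2\|\mathbf n\|^2\qquad(i=0,1,2,3). \tag{4}$$

**The skeleton.** To *copy* a column means to repeat its letter $h$ times. A *fork* on a pair of dumps with letter $z$ is a word $z^H\,T^0\,z^H\,T^1\,z^H$. It takes the place of the dumps and all columns between them. The words $T^0,T^1$ are its *tracks*.

- The master repeats every letter $H$ times. Idle sequences copy all columns.
- A background sequence copies column $1$ and has a fork for each block. Both tracks copy the columns between the dumps.
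- A member copies all columns, except for one fork on the dumps of its group. Its track $T^0$ copies the columns between the dumps, but replaces the interior of each bracket it owns by the single point $o$. Its track $T^1$ is formed in the same way, with $h+1$ repetitions and with $o\,\bar o\,o$ in place of $o$.

A *candidate* path matches each run of a letter to its column, subject to two rules. In a fork it *uses* one track. The other track and the middle run $z^H$ go to a dump: to the left dump for $T^0$, and to the right dump for $T^1$. In the used track, the interior of an owned bracket is matched to a single $o$. In $T^1$ the remaining pair $\{o,\bar o\}$ goes to the adjacent column with letter $z$. The *bit* of the bracket is $0$ if the first $o$ covers the interior, and $1$ otherwise.

So far, a member's cost with $T^0$ exceeds its cost with $T^1$ by
$$\sum_j\|z_j-E\|^2+2\sum_z\|z-E\|^2 .$$
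Here $E$ is the dump letter, $j$ ranges over the columns copied in a track, and $z$ over the owned brackets. This is an integer greater than $1$. Add that many further ballast letters to $T^0$. All candidates of a sequence now have the same cost, which is $O_h(1)$. Finally, repeat $z_1$ so that all sequences have a common length $m=O_h(H)$.

**Assignment maps.** Each background pair has a bit $\beta$ in each block. Its first sequence uses $T^\beta$ there, and its second uses $T^{1-\beta}$. Given all bits and $y\in\{0,1\}^q$, let $\pi(y)$ be the candidate map in which group $a$ uses $T^{y_a}$. Write $c(y)=C_{\pi(y)}$ and $W_j(y)=|S_j(\pi(y))|$. The sizes $W_j(y)$ do not depend on the background bits.

For a member $\gamma$, write the cost of its path using $T^1$ minus that of its path using $T^0$ as
$$f_\gamma(c)=\sum_{j,p}s^\gamma_{jp}\|x_p-c_j\|^2,\qquad s^\gamma_{jp}\in\{0,\pm1\}.$$
Let $s^a_{jp}$ be the sum of $s^\gamma_{jp}$ over group $a$, and put $s^a_j=\sum_ps^a_{jp}$. On a stretch of $a$, both paths of each member are horizontal, so $s^a_j=0$. On a zone of $a$ we have $s^a_j\ge1$, because member $r$ copies the whole zone. The exceptions are the ballast column and the right dump, where $s^a_j<0$.

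In the analysis we choose real *pushes* $u_{aj}$ and *biases* $b_j$. They define a *reference sequence* $c^*$. On a zone of $a$, let $c^*_j$ be the solution of
$$\sum_ps^a_{jp}(x_p-c^*_j)=u_{aj}e_1. \tag{5}$$
On a free column let $c^*_j=z_j+b_je_1$. Elsewhere let $c^*_j=z_j$.

**Deterministic shifts.** The *design* is the skeleton with the following shifts. Let $\bar c$ be its reference sequence when all bits, pushes and biases are zero.

- **(D1)** Let $j,j+1$ be the control columns of a background pair in a block. Choose $v\perp z_j-z_{j+1}$ of norm $\kappa_1$. In both tracks used under bit $\beta$, shift one point of column $j$ by $(-1)^\beta v$ and one point of column $j+1$ by $-(-1)^\beta v$.
- **(D2)** Shift every $\bar o$ by $2\kappa_2e_2$.
- **(D3)** For each correction or bias core of $(t,i)$, take a point of $T^0$ matched to the middle column of the core. Shift it by $\theta e_1$ in member $(t,i)$ and by $-\theta e_1$ in member $(t,r)$.
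- **(D4)** In each member $\gamma$, shift one ballast point of $T^0$ by $\beta_\gamma e_1$, so that $f_\gamma(\bar c)=0$ for all $\gamma$.
- **(D5)** Shift the runs of the master so that $c(0)=\bar c$ when (D1) is omitted.

To see that (D4) is possible, note that $\bar c_j-z_j$ is $O_h(1/H)$ on dumps, $O_h(\|\beta\|_\infty)$ on ballast columns, and $O_h(\theta)$ elsewhere. Expanding around the letters gives $f_\gamma(\bar c)=2\beta_\gamma+O_h(1/H+\|\beta\|_\infty^2)$. Brouwer's theorem, applied to $\beta\mapsto(\beta_\gamma-f_\gamma(\bar c)/2)_\gamma$, yields a solution of size $O_h(1/H)$.

Before (D5), the deviations from $\bar c_j$ in column $j$ sum to $O_h(1)$. So the shifts in (D5) are also $O_h(1/H)$.

**Random shifts.** The *signature* of a sequence $c$ in a block consists of the points $c_j$ of the core and the sum of the $c_j$ over each of the two frames. In the design, $c(0)$ and $\bar c$ have equal signatures for all bits, because paired control columns have equal sizes. Each item below uses its own independent vectors from Lemma 11.

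- **(R1)** For each stretch take $\xi_1,\dots,\xi_r\in\mathbb R^d$. In its $i$-th bracket, shift the second $o$ of $T^1$ by $\rho_3\xi_i$ and shift $\bar o$ by the opposite vector.
- **(R2)** For each group take $\xi_1,\dots,\xi_r\in\mathbb R$. Do the same in its $i$-th small bracket with the vector $\rho_2\xi_i(z-z')/(2\|z-z'\|^2)$, where $z'$ is the interior letter.
- **(R3)** For each block take $\xi_1,\dots,\xi_R$ in the space of signatures. In $T^1$ of the first sequence of pair $i$, shift one point of each core column and each trim column. Shift one point of the middle run by minus the total. Choose the shifts so that setting bit $i$ to $1$ adds $\rho_1\xi_i$ to the signature of $c(0)$.

In (R3), the shifts in the core and in the right trim column are determined directly. The left trim shift enters the left sum with coefficient $1/W_{\rm trim}-1/W_{\rm dump}\ge1/(4H)$. So the shifts exist and have size $O_H(\rho_1)$.

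While a bit is $0$, its randomly shifted points always share a column, and their shifts sum to zero. Its vector $\xi_i$ then affects neither $c(y)$, nor $c^*$, nor any $f_\gamma$.

### 4.2 Analysis

**Lemma 12.** *Suppose all points are within $O_h(1/H)$ of the skeleton and $\|c_j-z_j\|=O_h(1/H)$ for all $j$. Then every optimal path at $c$ is a candidate.*

*Proof.* First take the skeleton and $c_j=z_j$, where all costs are integers. Consider a path that costs no more than the candidates.

In a fork, each of the three runs $z^H$ must meet one of the two dumps, since otherwise it costs at least $H$. Choose such a cell in each run. If two consecutive chosen cells lie in the same column, the track between them is dumped. This happens for at least one track.

Using a track as the candidates do costs $q^{O(1)}<h$, whereas dumping it costs at least $h$. So dumping both tracks costs strictly more than a candidate pays for the fork.

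Otherwise the second track lies on a subpath from the left dump to the right dump. Either this subpath costs at least $h$, or each of its runs of length at least $h$ meets a column with the same letter. Consider the latter case. Guard letters are unique, so the subpath passes through both guards of every owned bracket.

A candidate pays $\sum\|z_j-o\|^2+2\|\mathbf n\|^2$ for the bracket, where the sum is over the interior. By (4), a subpath paying no more matches the interior only to points $o$. As $\bar o$ separates the two copies of $o$, it uses only one of them. In $T^1$, the remaining pair lies between that $o$ and a run that meets the adjacent column with letter $z$. So the pair is matched to this column.

Each fork therefore costs at least what it costs in a candidate. Equality for the whole path forces all other cells to have cost zero. Since adjacent letters differ, the path is a candidate. Thus every other path costs at least $1$ more.

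The candidate cost is $O_h(1)$. The perturbation changes the square root of any cost by at most $O_h(\sqrt{m+k}/H)=O_h(H^{-1/2})$. This is too little to close the gap. ∎

Put $\mu_a=2^{-q}\sqrt{\alpha_a}$ and
$$\phi_t(y)=-\frac{(4r+1)4^{-q}}{H}\sum_bA_{tb}(2y_b-1).$$

**Lemma 13.** *Fix noise of norm at most $\nu$ at every point. With probability $1-O(q^{-6})$ over the random shifts, there are bits, pushes $|u_{aj}|\le\mu_a$ and biases of size $O_H(\theta)$ such that the following holds for all $y$. On cores, $\|c_j(y)-c^*_j\|\le\nu$. For every member $\gamma$ of every group $t$,*
$$f_\gamma(c(y))=\phi_t(y)/r+O_h(\mu_t^2/H^2). \tag{6}$$

*Proof.* Pushes will vanish outside central zones, and the push of a group will be constant on each central zone. Define
$$\Delta_j(y)=\sum_b\frac{y_bu_{bj}}{W_j(y)},\qquad g_{\gamma j}=\sum_ps^\gamma_{jp}\langle x_p-c^*_j,e_1\rangle,\qquad \ell_\gamma(y)=-2\sum_jg_{\gamma j}\Delta_j(y).$$
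Here $\Delta_j(y)e_1$ is the intended displacement of column $j$, and $\ell_\gamma$ is its first-order effect on $f_\gamma$. On a central zone of $a$, the size $W_j(y)=H+O_h(1)$ depends only on $y_a$, and it is larger when $y_a=1$.

We apply Lemma 11 a total of $O(q^4)$ times. Each time, the target and the maps $\eta_i$ depend only on the noise and on vectors used earlier.

*Step 1: stretches and couplings.* On a stretch of $a$, the left side of (5) depends neither on $j$ nor on $c^*$. It is $O_H(\nu)$ when the bits of the stretch are zero. Flipping bit $i$ adds $\rho_3\xi_i+O(\nu)$. Once the push on the stretch is specified, Lemma 11 therefore gives bits for which (5) holds there up to $O(\varepsilon)$.

In the coupling core of neighbours $a<b$, let groups $a$ and $b$ push on the central zone with
$$u_a^2=4^{-q}|A_{ab}|\sqrt{A_{aa}/A_{bb}},\qquad u_au_b=4^{-q}A_{ab}.$$
By Lemma 10, $|A_{ab}|\le\sqrt{A_{aa}A_{bb}}/10$. So these squared pushes use at most half of each $4^{-q}A_{aa}$. Let $a$ push with the square root of the remainder in its single-zone core. Summing over coupling cores, we get for all $a,b$
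$$\sum_ju_{aj}u_{bj}=(4r+1)4^{-q}A_{ab}. \tag{7}$$

In a correction core only $b$ will push. Whenever a group pushes on a zone of another group, that zone is one of its stretches. Set the bits of all stretches now, except those that will carry a correction push.

*Step 2: first-order terms.* Let $j$ lie in a central zone of $a$. The two stretches of $a$ next to this zone carry no shift (D3), and their bits are already set. Shifts (D3) within the zone cancel in (5), so $c^*_j=z_j+O_H(\kappa_2)$. Hence $g_{\gamma j}=O_H(\kappa_2)$ for every member $\gamma$, apart from the direct contribution of (D3).

Fix $b$. The pushes of $b$ contribute an expression $\sum_{a\in\mathcal N(b)}\Gamma_{\gamma a}y_ay_b$ to $\ell_\gamma$, where $y_b^2=y_b$. Let $\Gamma$ be the vector of these coefficients for the members $\gamma=(t,i)$ with $i<r$. We want $\Gamma_{\gamma b}$ to be the coefficient of $y_b$ in $\phi_t/r$, and all other entries to vanish. With only the coupling pushes, the error is $O_H(\kappa_2)\mu_b$.

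A push $u$ in the correction core of $(\gamma,b,a)$ contributes $2\theta u\,y_b\,\omega(y_a)$ to $\ell_\gamma$ through (D3). Here $\omega$ is the sum of $1/W_j$ over the central zone, or over its middle column alone if $t=a$. Both $\omega(1)$ and $\omega(0)-\omega(1)$ are at least $1/(4H^2)$.

A round with push vector $\mathbf u$ therefore adds
$$2\theta M\mathbf u+O_H(\kappa_2)\|\mathbf u\|_\infty$$
to $\Gamma$, whichever bits realize the pushes. The matrix $M$ is already known. For $a\ne b$, its column $(\gamma,a)$ has diagonal entry $\omega(1)-\omega(0)$ and entry $\omega(0)$ in row $(\gamma,b)$. Its column $(\gamma,b)$ has only the diagonal entry $\omega(1)$. So $\|M^{-1}\|=O_H(1)$.

In each round, choose $\mathbf u$ so that $2\theta M\mathbf u$ cancels the current error, and set the corresponding bits as in Step 1. Since $\kappa_2\ll\theta$, the error at least halves and $\|\mathbf u\|_\infty\le\mu_b/H$. After $13q$ rounds for every $b$,
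$$\ell_{(t,i)}(y)=\big(\phi_t(y)-\phi_t(0)\big)/r+O_H(\varepsilon)\qquad(i<r). \tag{8}$$

By (5), $\sum_ig_{(t,i)j}=u_{tj}+O(\varepsilon)$. Combine this with (7), the bound on the correction pushes, and $\mu_b=O(\mu_t)$ for neighbours. We get
$$\sum_{i\le r}\ell_{(t,i)}(y)=\phi_t(y)-\phi_t(0)+O_h(\mu_t^2/H^2).$$
Terms $O_H(\varepsilon)$ are absorbed because $\mu_t^2\ge2^{-12q}$. So (8) also holds for $i=r$, with error $O_h(\mu_t^2/H^2)$. The remaining steps do not alter $\ell_\gamma$.

*Step 3: the constant term of each group.* Let $F_t=\sum_if_{(t,i)}(c^*)$. In the design, flipping a bracket bit exchanges the signed contents of its two columns with letter $z$, for every member of its group. So it preserves their values $f_\gamma(c^*)$. It moves $c^*$ by $O_H(\theta)$ in those two columns. Members of other groups have gradients $O(\theta)$ there, which sum to zero in each group. By (D4), the actual instance therefore satisfies
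$$f_\gamma(c^*)=O_H(\theta^2),\qquad F_t=O_H(\rho_3),$$
as long as the bits of the small brackets are zero.

A column of the first zone of $t$ contributes
$$\sum_ps^t_{jp}\|x_p\|^2-\Big\|\sum_ps^t_{jp}x_p\Big\|^2\Big/s^t_j$$
to $F_t$. Flipping a small bracket preserves the total of the first terms. If $v$ is its shift (R2), the second terms change $F_t$ by
$$2\langle z-z',v\rangle+O_H(\kappa_2\|v\|+\|v\|^2+\nu).$$
This change is a quadratic polynomial $\rho_2(\xi_i+\eta_i(\xi_i))$, and the coefficients of $\eta_i$ are $O_H(\kappa_2)$. Different small brackets use disjoint columns, so their effects add.

Lemma 11 now gives bits with $F_t=\phi_t(0)+O(\varepsilon)$. These bits change the other sums $F_{t'}$ by only $O_H(\varepsilon)$, since no group pushes in a first zone. We still have $f_\gamma(c^*)=O_H(\theta^2)$.

*Step 4: the constant term of each member.* The values $f_{(t,i)}(c^*)$ with $i<r$ depend affinely on the biases. By (D3), the matrix of this dependence is $2\theta\,\mathrm{Id}+O(\rho_3)$. So biases of size $O_H(\theta)$ make each of them equal to $\phi_t(0)/r$. The sums $F_t$ again change by only $O_H(\varepsilon)$. Hence
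$$f_{(t,i)}(c^*)=\phi_t(0)/r+O_H(\varepsilon)\qquad(i\le r). \tag{9}$$

*Step 5: the background.* The sequence $c^*$ is now fixed, and it is within $O_H(\theta)$ of $\bar c$. In each block, flipping background bit $i$ adds $\rho_1\xi_i$ and a fixed vector of size $O_H(\nu)$ to the signature of $c(0)$. These effects add, because the column sizes do not change. By Lemma 11, we can match the signature of $c^*$ up to $\varepsilon$.

Finally, we have the identity
$$c_j(y)-c_j(0)=\frac1{W_j(y)}\sum_ay_a\sum_ps^a_{jp}\big(x_p-c_j(0)\big).$$
With (5), it gives $c_j(y)=c^*_j+\Delta_j(y)e_1+O_H(\varepsilon)$ on cores. It also shows that the frame sums of $c(y)$ and $c^*$ agree up to $O_H(\varepsilon)$. On a frame, the two paths of a member are horizontal or identical, so $f_\gamma$ depends only on the frame sum. Therefore
$$f_\gamma(c(y))=f_\gamma(c^*)+\ell_\gamma(y)+\sum_{j,p}s^\gamma_{jp}\Delta_j(y)^2+O_H(\varepsilon).$$
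Only zones of $t$ contribute to the quadratic term, and there $\Delta_j(y)=O(\mu_t/H)$. Now (8) and (9) give (6). ∎

**Lemma 14.** *Choose the bits as in Lemma 13. Let $2y-1$ be a state in the run of Lemma 10, and let $2y'-1$ be its successor. Then $\pi(y')$ is the unique optimal assignment map at $c(y)$.*

*Proof.* By Lemma 12 we need only compare candidates. Their costs are additive over forks and brackets.

*Background bits are stable.* In the design, both dumps of a block lie exactly at their letter. By the orthogonality in (D1), the two tracks cost the same when dumped. When used, they differ only at the pair's two control columns. Each of these columns is displaced by $2\kappa_1/W_j$ towards the track in use. Switching tracks therefore costs an additional $8\kappa_1^2/W_j$ per column. Random shifts and noise alter the comparison by $O_H(\rho_1)$, which is smaller.

*Bracket bits are stable.* In the design, the pair $\{o,\bar o\}$ has mean $\hat z=z+\kappa_2e_2$. Apart from this pair, the two columns with letter $z$ have the same signed size $s\in[1,r]$. They also have the same signed sum $G$ of the vectors $x_p-\hat z$, and $\langle G,e_2\rangle=-s\kappa_2$.

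By (5), the column holding the pair lies at $\hat z+G/(s+2)$, and the other lies at $\hat z+G/s$. Moving the pair costs an additional
$$2\|G\|^2\big(s^{-2}-(s+2)^{-2}\big)\ge\kappa_2^2/r .$$
In the actual instance this comparison changes by $O_H(\rho_2)$, which is smaller. So the chosen bits give the best candidate that uses $T^1$.

*Groups follow the network.* A member $\gamma$ of group $t$ now prefers $T^1$ exactly when $f_\gamma(c(y))<0$. By Lemma 10, $|\phi_t(y)|/r=\Omega(\mu_t^2/H)$. By (6), $f_\gamma(c(y))$ is therefore nonzero and has the sign of $\phi_t(y)$. It is negative exactly when $y'_t=1$. ∎

Started at $\pi(1,0,\dots,0)$, DBA thus performs at least $3^{q/7-1}$ strictly improving iterations. Translating and scaling by a polynomial factor places the unperturbed instance in $[0,1]^d$. If $\sigma\le n^{-C}$ for a large constant $C$, the noise respects the scaled bound $\nu$ except with exponentially small probability. By averaging, we can fix the random shifts so that the failure probability over the noise alone is $O(q^{-6})$. This proves the following.

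**Theorem 15.** *For every fixed $d\ge2$ there is a constant $C$ with the following property. For all sufficiently large $n$ and all $0<\sigma\le n^{-C}$, there are $k\le m\le n^C$ and $n$ sequences of $m$ points in $[0,1]^d$ whose Gaussian perturbation satisfies $T\ge2^{\Omega(\sqrt n)}$ with probability at least $1-1/n$.*

## 5 Conclusions

Fix $d\ge2$, and let $m$, $k$ and $1/\sigma$ range up to a sufficiently large fixed power of $n$. Theorems 4 and 15 place the smoothed number of iterations of DBA between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log^{3/2}n)}$. So the linear exponent in [4] can be reduced, but no polynomial bound like the one for $k$-means holds.

We have not determined the logarithmic factor in the exponent, or the exact dependence on $m$ and $d$. For $d=1$ we prove a tail bound only. The initial map in our lower bound depends on the perturbation, so it does not show that a particular initialization rule is slow.
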